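# A SHARP SQUARE-ROOT BARRIER FOR NEARLY SOLVABLE SPLIT GENERAL SYSTEMS OF VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for the split general system of variational inequalities rely on the existence of an exact solution. We determine what can be achieved without one. Suppose that the operators are inverse strongly monotone and that each step size is at most $s<2$ times the corresponding modulus. Suppose also that some pair within distance $R$ of the starting point, in the graph norm of the linear operator, has Euclidean residual at most $\delta$. In the worst case over such problems, the smallest residual that a dimension-independent number of evaluations can guarantee is $(2+o(1))\sqrt{\delta R/(4-s)}$ as $\delta/R\to0$. A Halpern-type iteration attains this value. Reaching a fraction $t<1$ of it takes exponentially many evaluations in the dimension, and the base tends to $1/t$ as $\delta/R\to0$. The lower bounds hold for randomized methods and gradient operators. For explicit rational affine operators and polyhedra, with $\delta/R$ fixed, residual $\sqrt{\delta R}+4\delta$ can be reached in polynomial time. For every $t<1$, reaching $t\sqrt{\delta R}$ is NP-hard for arbitrarily small fixed values of $\delta/R$.

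**Keywords.** Halpern-type iteration; Hardness of approximation; Inconsistent problems; Lower bounds; Split general system of variational inequalities.

## 1. Introduction

Variational inequalities in Hilbert spaces model many problems of optimization and equilibrium. When several of them must hold at once, small errors in the data can destroy every solution. One then wants a method that returns a point nearly as good as the best one.

Let $C\subset H_1$ and $Q\subset H_2$ be nonempty, closed, and convex subsets of real Hilbert spaces, and let $D:H_1\to H_2$ be bounded and linear. The variational inequality problem [13] for an operator $A$ asks for $x^*\in C$ with $\langle Ax^*,x-x^*\rangle\ge0$ for all $x\in C$. The split feasibility problem (SFP) of Censor and Elfving [6] asks for $x\in C$ with $Dx\in Q$. Inconsistency is harmless for the SFP: in finite dimensions, Byrne's CQ algorithm [4] converges to a least-squares solution whenever one exists. Censor, Gibali, and Reich [7] introduced the split variational inequality problem (SVIP), in which $x$ and $Dx$ must each solve a variational inequality.

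Ceng, Wang, and Yao [5] studied the general system of finding $(x^*,y^*)\in C\times C$ such that

$$\begin{cases}\langle \lambda Ay^*+x^*-y^*,x-x^*\rangle\ge0,&\text{for all }x\in C,\\ \langle \mu Bx^*+y^*-x^*,x-y^*\rangle\ge0,&\text{for all }x\in C.\end{cases}\tag{1.1}$$

The split general system of variational inequalities (SGSV) of Siriyan and Kangtunyakarn [20] also requires $(Dx^*,Dy^*)$ to solve a system of this form on $Q$, with operators $\bar A,\bar B$ and step sizes $\alpha,\gamma$. Put

$$U=P_C(I-\lambda A),\quad V=P_C(I-\mu B),\quad \bar U=P_Q(I-\alpha\bar A),\quad \bar V=P_Q(I-\gamma\bar B).$$

The solutions of the SGSV are the zeros of the residual $\rho\ge0$ given by

$$\rho(x,y)^2=\tfrac12\left(\|x-Uy\|^2+\|y-Vx\|^2+\|Dx-\bar UDy\|^2+\|Dy-\bar VDx\|^2\right).$$

Let $G_C=UV$, $G_Q=\bar U\bar V$, and $G=G_C(I-\eta D^*(I-G_Q)D)$. Recently, Worapun and Kangtunyakarn [23] considered the scheme

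$$x_{n+1}=\alpha_nu+\beta_nT\big(c_nGx_n+(1-c_n)SGx_n\big),\tag{1.2}$$

where $T$ and $S$ are nonexpansive. Their Theorem 3.1 assumes that $G$, $T$, and $S$ have a common fixed point, and concludes that the limit $x_0$ yields a solution $(x_0,Vx_0)$. This last step uses a lemma from [20] that requires the SGSV to be solvable. Section 5 shows that this requirement cannot be omitted.

**Remark 1.1.** *Solvability is a strong assumption. By (2.1) below, $x^*-y^*$ is the same vector for all solutions of (1.1), and the system on $Q$ has its own such vector. The SGSV can be solvable only if $D$ maps the first vector exactly to the second. This may fail even when some $x$ satisfies both $x=G_Cx$ and $Dx=G_QDx$, an obstruction that has no counterpart in the SVIP.*

In this paper, we ask how far the conclusion of [23] extends to problems that only have a pair of residual $\delta$ within distance $R$. The answer is governed by

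$$\varepsilon_*=2\sqrt{\frac{\delta R}{4-s}},$$

where $s\in(0,2)$ bounds the ratios of the step sizes to the moduli of inverse strong monotonicity. For small $\delta/R$, this is much larger than $\delta$.

Theorem 3.1 shows that any method needs exponentially many evaluations, in the worst case, to go substantially below $\varepsilon_*$. Its examples have gradient operators, and the starting point already solves both fixed point equations in Remark 1.1. Theorem 3.2 matches both the threshold and the base of the exponential as $\delta/R\to0$. Section 4 shows that the fixed points of $G$ have residuals of the optimal order when $C$ is bounded. It also gives a sharp NP-hardness result for affine operators and polyhedra.

The closest earlier work that we know is that of Combettes and Woodstock [8]. They treat inconsistent equations with firmly nonexpansive operators by replacing the nonconvex least-squares problem with a monotone variational inequality. Our upper bound uses a relaxation of this kind. To our knowledge, neither the sharp loss in residual nor its necessity has been established before. The lower bounds in [11, 16] concern one mapping with a fixed point, and they vanish as the number of evaluations grows. For one nonexpansive mapping there is no barrier even without a fixed point, since Halpern's iteration drives the residual to its infimum [17].

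Several of our tools are classical. A square-root loss is familiar from convex combinations of approximate fixed points; compare [3]. Hiding a perturbation from a method is a standard device for lower bounds [15]. Our net of anchors uses Minty's parametrization [14], much as Dudley [9] approximated convex bodies. The search direction for affine operators is due to He [10] and Solodov and Tseng [21]. Encoding a two-prover game as a nonconvex program over a polytope follows Bellare and Rogaway [2].

## 2. Preliminaries

An operator $A$ is $a$-inverse strongly monotone ($a$-ism) if $\langle Ax-Ay,x-y\rangle\ge a\|Ax-Ay\|^2$ for all $x,y$. All operators are defined on the whole space, since (1.2) evaluates them outside $C$ and $Q$. Throughout, $s\in(0,2)$ is fixed and

$$\lambda A,\ \mu B,\ \alpha\bar A,\ \gamma\bar B\ \text{ are } \tfrac1s\text{-ism},\qquad \kappa=1-\tfrac s4 .$$

Thus $\varepsilon_*=\sqrt{\delta R/\kappa}$. The step sizes allowed in [23] satisfy this condition for some $s$.

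Write $\|x\|_D^2=\|x\|^2+\|Dx\|^2$. A problem with starting point $u$ is called *$(\delta,R)$-solvable* if some pair $(x^*,y^*)$ satisfies

$$\rho(x^*,y^*)\le\delta,\qquad \|x^*-u\|_D\le R,\qquad \|y^*-u\|_D\le R .$$

A *method* is given $u,D,s,\delta,R$, and the step sizes. An *evaluation* returns the value of one of $A,B,\bar A,\bar B,P_C,P_Q$ at a point of the method's choice. The choices may be adaptive and random, and all other computation is free. The output is any pair in $H_1\times H_1$.

The first lemma is well known.

**Lemma 2.1.** Let $W=P_K(I-\mathcal A)$, where $K$ is nonempty, closed, and convex and $\mathcal A$ is $\frac1s$-ism. Then $I-W$ is $\kappa$-ism. Equivalently,

$$\|Wx-Wy\|^2\le\|x-y\|^2-\left(1-\tfrac s2\right)\|(I-W)x-(I-W)y\|^2.\tag{2.1}$$

*Proof.* Put $h=x-y$, $a=\mathcal Ax-\mathcal Ay$, and $g=(I-W)x-(I-W)y$. Firm nonexpansiveness of $P_K$ gives $\langle h-g,g-a\rangle\ge0$. Hence $\langle g,h\rangle\ge\|g\|^2-\langle g,a\rangle+\|a\|^2/s\ge\kappa\|g\|^2$. □

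**Lemma 2.2.** [19] There is an absolute constant $c_0$ such that, for $0<t<1$, the unit ball of $\mathbb R^d$ can be covered by at most $c_0d^{5/2}t^{-d}$ balls of radius $t$.

By projecting the centers, we may take them in the unit ball.

**Lemma 2.3.** Let $z$ be uniformly distributed on the unit sphere of a $d$-dimensional subspace of $H_1$, where $d\ge2$. For $\xi\in H_1$ and $0<t<1$,

$$\Pr\left(|\langle z,\xi\rangle|>\sqrt{1-t^2}\,\|\xi\|\right)\le t^{d-1}.$$

*Proof.* Projecting $\xi$ onto the subspace only enlarges the event, so let $\xi\ne0$ lie in it. The sine of the angle between $z$ and $\mathbb R\xi$ has density proportional to $f(v)=v^{d-2}(1-v^2)^{-1/2}$ on $(0,1)$. Since $f(tv)\le t^{d-2}f(v)$, we have $\int_0^tf\le t^{d-1}\int_0^1f$. □

A *label cover instance* consists of a bipartite graph with parts $X,Y$, in which all vertices of $X$ have the same positive degree, and a map $\pi_e:\{1,\dots,k\}\to\{1,\dots,l\}$ for each edge $e$. A labeling assigns $j_v\in\{1,\dots,k\}$ to each $v\in X$ and $i_w\in\{1,\dots,l\}$ to each $w\in Y$. It satisfies the edge $e=(v,w)$ if $\pi_e(j_v)=i_w$. The *value* is the largest fraction of edges satisfied by a labeling.

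**Lemma 2.4.** [1, 18] For every $\vartheta\in(0,1)$, there are $k,l$ for which it is NP-hard to distinguish label cover instances of value $1$ from those of value at most $\vartheta$.

We next express $\rho$ in a product space. Let $H=H_1\times H_2$, $\hat x=(x,Dx)$, and $E=\{\hat x:x\in H_1\}$. Give $H^2$ the inner product $\frac12(\langle p_1,p_1'\rangle+\langle p_2,p_2'\rangle)$. The map $\Pi p=\frac12(p_1-p_2,p_2-p_1)$ is an orthogonal projection, and $I-2\Pi$ exchanges the two components. Set

$$K=(C\times Q)^2,\qquad \mathcal A=(\lambda A\times\alpha\bar A)\times(\mu B\times\gamma\bar B),$$

$$r(p)=p-P_K(I-\mathcal A)(I-2\Pi)p.$$

Then $r$ is $2$-Lipschitz and $\rho(x,y)=\|r(\hat x,\hat y)\|$.

**Lemma 2.5.** Define $M$ and $\nu$ in either of the following ways:

(a) $M=(2-s)\Pi$ and $\nu=\kappa$;

(b) if $\mathcal A$ is affine, $I-M$ is the linear part of $(I-\mathcal A)(I-2\Pi)$ and $\nu=1$.

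Then $\|M\|\le2$ and $\langle Mh,h\rangle\ge\frac12\|Mh\|^2$ for all $h$. Moreover, for $h=p-p'$ and $g=r(p)-r(p')$,

$$\langle g,(I+M)h\rangle\ge\nu\|g\|^2+\langle Mh,h\rangle.\tag{2.2}$$

*Proof.* In both cases $I-M$ is nonexpansive, which gives the first two assertions. In case (a), Lemma 2.1 at the points $(I-2\Pi)p$ and $(I-2\Pi)p'$ gives

$$\langle g-2\Pi h,h-2\Pi h\rangle\ge\kappa\|g-2\Pi h\|^2.$$

Expanding and using $4\kappa-2=2-s$ yields (2.2). In case (b), firm nonexpansiveness of $P_K$ gives $\langle h-g,g-Mh\rangle\ge0$, which is (2.2). □

## 3. The Main Theorems

We first prove the lower bound and then show that it is attained.

**Theorem 3.1.** *Let $\dim H_1\ge d\ge2$, $H_2=H_1\times\mathbb R$, $u=0$, and $Dx=(\ell x,0)$ with $\ell>0$. Put $R_0=\ell R/\sqrt{1+\ell^2}$. Let $0<\delta<R_0$, $0<t<1$, and*

$$\varepsilon=t\sqrt{\delta(R_0-\delta)/\kappa}.$$

*For every randomized method making at most $N$ evaluations, there is a $(\delta,R)$-solvable problem on which its output satisfies*

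$$\Pr\big(\rho(x,y)<\varepsilon\big)\le(N+2)\,t^{d-1}.$$

*The problem has the following properties:*

(i) *$C$ is a ball, $Q$ is bounded, $A=B=0$, and $\bar A,\bar B$ are gradients of convex functions;*

(ii) *$u=G_Cu$ and $Du=G_QDu$, so $Gu=u$ for every $\eta$.*

*Proof.* We construct one problem for each unit vector $z\in H_1$.

**Step 1.** Construct the problems.

Put $e=\varepsilon^2/t^2=\delta(R_0-\delta)/\kappa$. Choose first $R_1$ and then $R_2$ in $[R_0-\delta,R_0]$ so that

$$R_1+\frac e{4R_1}=R_0,\qquad R_2+\left(1-\frac s2\right)\frac e{R_2}+\frac{se}{4R_1}=R_0.\tag{3.1}$$

Both exist by the intermediate value theorem. At the right endpoint, each left-hand side exceeds $R_0$. At the left endpoint, the first equals $R_0-\delta+\delta/(4\kappa)\le R_0$, and the second is at most $R_0-\delta+\kappa e/(R_0-\delta)=R_0$.

Let $\mathbb B$ be the closed unit ball of $H_1$, let $c=\sqrt{1-t^2}$, and put

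$$K_z=\operatorname{conv}(c\mathbb B\cup\{z\}),\qquad \psi_z(\xi)=\min\left\{1,\frac{1-\langle z,\xi\rangle}{t^2}\right\}.$$

The set $K_z$ is weakly compact. The function $\psi_z$ is continuous and concave, and it is nonnegative on $K_z$. Hence the sets

$$Q=\{(\xi,\zeta):\xi\in R_2K_z,\ |\zeta|\le\varepsilon\psi_z(\xi/R_2)\},$$

$$Z=\{(\xi,\zeta):\xi\in R_1K_z,\ \zeta\le\tfrac\varepsilon2(\psi_z(\xi/R_1)-1)\}$$

are nonempty, closed, and convex. With $J(\xi,\zeta)=(\xi,-\zeta)$, define

$$\alpha\bar A=s(I-P_Z)-(0,\varepsilon),\qquad \gamma\bar B=J(\alpha\bar A)J,\qquad C=(R_0/\ell)\mathbb B,\qquad A=B=0.$$

The operator $\alpha\bar A$ is $\frac1s$-ism and is the gradient of the convex function $\frac s2\operatorname{dist}(\cdot,Z)^2-\varepsilon\zeta$. By reflection, $\gamma\bar B$ is also a $\frac1s$-ism gradient of a convex function. This proves (i). Since $JQ=Q$, we have $\bar V=J\bar UJ$.

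**Step 2.** Prove that each problem is $(\delta,R)$-solvable.

Let $x^*=y^*=(R_0/\ell)z\in C$. Then $\|x^*\|_D=R$, $Ux^*=Vx^*=x^*$, and $Dx^*=(R_0z,0)$.

The point $(R_1z,-\varepsilon/2)$ belongs to $Z$. The second term in the definition of $\psi_z$ shows that $n_1=(\varepsilon z/(2t^2R_1),1)$ is an outer normal there. By (3.1),

$$(R_0z,0)=(R_1z,-\varepsilon/2)+\tfrac\varepsilon2n_1 .$$

Therefore $P_Z(R_0z,0)=(R_1z,-\varepsilon/2)$.

In the same way, $n_2=(\varepsilon z/(t^2R_2),1)$ is an outer normal to $Q$ at $(R_2z,0)$. Using (3.1) again, we obtain

$$(I-\alpha\bar A)(R_0z,0)=\left(\Big(R_0-\frac{se}{4R_1}\Big)z,\ \Big(1-\frac s2\Big)\varepsilon\right)=(R_2z,0)+\Big(1-\frac s2\Big)\varepsilon\,n_2 .$$

Thus $\bar UDx^*=(R_2z,0)$, and $\bar VDx^*=(R_2z,0)$ by symmetry. It follows that $\rho(x^*,y^*)=R_0-R_2\le\delta$.

**Step 3.** Prove that evaluations outside a double cone do not reveal $z$.

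Call $\xi\in H_1$ *blind* if $|\langle z,\xi\rangle|\le c\|\xi\|$. Scalar multiples of blind vectors are blind. For $i=1,2$, let $\xi_i$ be the projection of a blind vector $\xi$ onto $cR_i\mathbb B$.

We claim that $\xi_i$ is also its projection onto $R_iK_z$. This is clear if $\|\xi\|\le cR_i$. Otherwise, the projection inequality holds on the ball, and it holds at the remaining generator $R_iz$ because

$$\langle\xi-\xi_i,R_iz-\xi_i\rangle=R_i(\|\xi\|-cR_i)\left(\frac{\langle z,\xi\rangle}{\|\xi\|}-c\right)\le0 .$$

Moreover, $\langle z,\xi_i/R_i\rangle\le c^2=1-t^2$, so $\psi_z(\xi_i/R_i)=1$. Consequently, for every $\zeta\in\mathbb R$,

$$P_Z(\xi,\zeta)=(\xi_1,\min\{\zeta,0\}),\qquad P_Q(\xi,\zeta)=(\xi_2,P_{[-\varepsilon,\varepsilon]}\zeta).\tag{3.2}$$

Indeed, these points belong to $Z$ and $Q$, and they are the projections onto the larger sets $R_1K_z\times(-\infty,0]$ and $R_2K_z\times[-\varepsilon,\varepsilon]$. The formulas (3.2) do not involve $z$, and they also determine $\bar A$ and $\bar B$ at $(\xi,\zeta)$.

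**Step 4.** Prove that blind pairs have large residual, and verify (ii).

For blind $\xi$, (3.2) gives $(I-\alpha\bar A)(\xi,0)=(\xi-s(\xi-\xi_1),\varepsilon)$. The first component is a multiple of $\xi$, so it is blind. Hence the last coordinate of $\bar U(\xi,0)$ is $\varepsilon$, and that of $\bar V(\xi,0)$ is $-\varepsilon$. Every vector in the range of $D$ has last coordinate zero. Therefore

$$\rho(x,y)\ge\varepsilon\quad\text{whenever }x\text{ and }y\text{ are blind}.\tag{3.3}$$

The formulas (3.2) also give $\bar V(0,0)=(0,-\varepsilon)$ and $\bar U(0,-\varepsilon)=(0,0)$. Since $G_C0=0$, this proves (ii).

**Step 5.** Choose $z$.

Fix the random choices of the method, and run it with all evaluations in $H_2$ answered according to (3.2). Collect the first components of these evaluation points and the two output vectors. This gives at most $N+2$ vectors, none of which depends on $z$.

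Draw $z$ as in Lemma 2.3. With probability at least $1-(N+2)t^{d-1}$, all these vectors are blind. In that event, induction on the evaluations shows that the run on the problem associated with $z$ is the same run, and (3.3) applies to its output. Averaging over the random choices of the method, we find one $z$ for which the asserted bound holds. □

**Theorem 3.2.** *Consider a $(\delta,R)$-solvable problem with $0<\delta\le R$, and put*

$$n_0=\lceil10(R/\delta)\ln(14R/\delta)\rceil .$$

(i) *A deterministic method finds a pair with $\rho\le\varepsilon_*+3\delta$ using $8n_0$ evaluations.*

(ii) *If $\dim H_1=d$ and $0<t<1$, a deterministic method finds a pair with $\rho\le t\varepsilon_*+5\delta/\sqrt{2-s}$ using at most $8c_0d^{5/2}t^{-d}(n_0+1)$ evaluations.*

(iii) *If the operators are affine and the adjoints of their linear parts are available, then $\varepsilon_*$ in (i) can be replaced by $\sqrt{\delta R}$.*

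*Proof.* Take $M,\nu$ from Lemma 2.5(a) for (i) and (ii), and from Lemma 2.5(b) for (iii). Let $P$ be the orthogonal projection onto $E^2$, which depends only on $D$. Put

$$\Phi=P(I+M^*)r,\qquad \sigma=\delta/R,\qquad \omega=\sigma/(9+\sigma),\qquad p_0=(\hat u,\hat u).$$

For an anchor $q\in E^2$ with $\|q-p_0\|\le2R$, define

$$p_{n+1}=\omega q+(1-\omega)\left(p_n-\tfrac19\Phi(p_n)\right).\tag{3.4}$$

Each step uses eight evaluations. Write $p^*=(\hat x^*,\hat y^*)$ and $r^*=r(p^*)$, so that $\|p^*-p_0\|\le R$ and $\|r^*\|\le\delta$.

**Step 1.** Prove that (3.4) converges.

Since $\|I+M\|\le3$ and $\nu\ge\frac12$, inequality (2.2) shows that $\Phi$ is $\frac1{18}$-ism on $E^2$. Hence $I-\frac19\Phi$ is nonexpansive there, and (3.4) iterates a contraction with constant $1-\omega$. Its fixed point $\bar p$ satisfies

$$\Phi(\bar p)+\sigma(\bar p-q)=0.\tag{3.5}$$

Monotonicity of $\Phi$ gives $\|\bar p-p^*\|\le\|\sigma^{-1}\Phi(p^*)+p^*-q\|\le6R$. As $\omega\ge\sigma/10$, we obtain

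$$\|p_{n_0}-\bar p\|\le7R\exp(-n_0\sigma/10)\le\delta/2 .$$

With $h=\bar p-p^*$ and $g=r(\bar p)-r^*$, it follows that

$$\|r(p_{n_0})\|\le\|g\|+2\delta.\tag{3.6}$$

**Step 2.** Estimate $g$.

Let $q^*=p^*+\sigma^{-1}Pr^*$. Then $\|q^*-p_0\|\le2R$. Since $h\in E^2$, (2.2) and (3.5) yield

$$\begin{aligned}\nu\|g\|^2+\langle Mh,h\rangle&\le\langle\Phi(\bar p),h\rangle-\langle r^*,(I+M)h\rangle\\&=\sigma\langle q-q^*,h\rangle-\sigma\|h\|^2-\langle r^*,Mh\rangle.\end{aligned}\tag{3.7}$$

**Step 3.** Prove (i) and (iii).

Take $q=p_0$. From (3.7),

$$\nu\|g\|^2\le\left(2\delta\|h\|-\sigma\|h\|^2\right)+\left(\delta\|Mh\|-\tfrac12\|Mh\|^2\right)\le\delta R+\tfrac12\delta^2 .$$

Thus $\|g\|\le\sqrt{\delta R/\nu}+\delta$, and (3.6) gives both assertions.

**Step 4.** Prove (ii).

The diagonal $(I-\Pi)E^2$ has dimension $d$ and contains $p_0$. By Lemma 2.2, its ball of radius $2R$ about $p_0$ contains a $2Rt$-net with at most $c_0d^{5/2}t^{-d}$ points. Run (3.4) for $n_0$ steps with each of these anchors, and return the result with the smallest residual.

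One anchor satisfies $\|q-(I-\Pi)q^*\|\le2Rt$. Also $\|\Pi q^*\|\le2R$. For this anchor, (3.7) with $M=(2-s)\Pi$ gives

$$\begin{aligned}\kappa\|g\|^2&\le\left(2t\delta\|h\|-\sigma\|h\|^2\right)+\left((4-s)\delta\|\Pi h\|-(2-s)\|\Pi h\|^2\right)\\&\le t^2\delta R+\frac{(4-s)^2\delta^2}{4(2-s)} .\end{aligned}$$

Hence $\|g\|\le t\varepsilon_*+2\delta/\sqrt{2-s}$. Now use (3.6) and $2\le3/\sqrt{2-s}$. □

Let $N_d(\varepsilon)$ be the least number of evaluations with which a randomized method achieves $\rho\le\varepsilon$, with probability at least $\frac12$, on every $(\delta,R)$-solvable problem with $H_1=\mathbb R^d$. Here $H_2$ and $D$ are unrestricted.

**Corollary 3.3.** *Let $0<\delta<R$, $\varepsilon_-=\varepsilon_*\sqrt{1-\delta/R}$, and $\delta_s=5\delta/\sqrt{2-s}$.*

(i) *If $\varepsilon\ge\varepsilon_*+3\delta$, then $N_d(\varepsilon)\le8n_0$ for all $d$.*

(ii) *If $0<\varepsilon<\varepsilon_-$, then $N_d(\varepsilon)\ge\frac12(\varepsilon_-/\varepsilon)^{d-1}-2$. In infinite-dimensional $H_1$, no finite number of evaluations suffices.*

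(iii) *If $\delta_s<\varepsilon<\varepsilon_-$, then*

$$\frac{\varepsilon_-}{\varepsilon}\le\liminf_{d\to\infty}N_d(\varepsilon)^{1/d}\le\limsup_{d\to\infty}N_d(\varepsilon)^{1/d}\le\frac{\varepsilon_*}{\varepsilon-\delta_s}.$$

*For $\varepsilon=t\varepsilon_*$ with fixed $t\in(0,1)$, both outer terms tend to $1/t$ as $\delta/R\to0$.*

*Proof.* Part (i) is Theorem 3.2(i). For (ii), take $t\in(\varepsilon/\varepsilon_-,1)$. For large $\ell$, the residual level in Theorem 3.1 exceeds $\varepsilon$, so a successful method satisfies $(N+2)t^{d-1}\ge\frac12$. Let $t$ decrease to $\varepsilon/\varepsilon_-$. In infinite dimensions, this bound holds for every $d$. For (iii), combine (ii) with Theorem 3.2(ii) for $t=(\varepsilon-\delta_s)/\varepsilon_*$. □

**Remark 3.4.** *The constant is sharp over the class of all $D$. If $\|D\|=\ell$ is prescribed, our two thresholds differ asymptotically by the factor $(1+\ell^{-2})^{1/4}$.*

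## 4. Applications

We apply these results to scheme (1.2), to the SVIP, and to problems with explicit data.

### 4.1. The Halpern-type scheme without solvability

The next theorem describes what remains of the conclusion of [23]. For $\delta=0$, it recovers the implication from [20] that is used there.

**Theorem 4.1.** *Let $\eta>0$, $\eta\|D\|^2<1$, $Gx_0=x_0$, and $y_0=Vx_0$. If $\rho(x^*,y^*)\le\delta$, then*

$$\rho(x_0,y_0)\le c_1\sqrt{\delta(\|x_0-x^*\|+\delta)},$$

*where $c_1$ depends only on $s$, $\eta$, and $\|D\|$.*

*Proof.* All implied constants depend only on $s,\eta,\|D\|$. Put $h=x_0-x^*$, $\tau=\sqrt{\delta(\|h\|+\delta)}$, $\theta=1-s/2$, and

$$e=(I-G_Q)Dx_0,\qquad w=x_0-\eta D^*e,$$

$$v=(I-V)w-(I-V)x^*,\qquad \bar v=(I-\bar V)Dx_0-(I-\bar V)Dx^*.$$

We have $x_0=G_Cw$, $\|x^*-G_Cx^*\|\le2\delta$, and $\|Dx^*-G_QDx^*\|\le2\delta$. Applying (2.1) to $V,\bar V$ and using nonexpansiveness of $U,\bar U$, we obtain

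$$\|h\|^2\le\|w-x^*\|^2-\theta\|v\|^2+O(\tau^2),\qquad \|Dh-e\|^2\le\|Dh\|^2-\theta\|\bar v\|^2+O(\tau^2).$$

The second inequality says that $2\langle e,Dh\rangle\ge\|e\|^2+\theta\|\bar v\|^2-O(\tau^2)$. Hence

$$\|w-x^*\|^2\le\|h\|^2-\eta(1-\eta\|D\|^2)\|e\|^2-\eta\theta\|\bar v\|^2+O(\tau^2).$$

Together with the first inequality, this shows that $e$, $v$, $\bar v$, and $w-x_0$ are $O(\tau)$. Since $\delta\le\tau$,

$$x_0-y_0=x^*-y^*+O(\tau),\qquad Dx_0-\bar VDx_0=D(x^*-y^*)+O(\tau).$$

Therefore $Dy_0-\bar VDx_0=O(\tau)$. The other three terms of the residual are

$$y_0-Vx_0=0,\qquad x_0-Uy_0=G_Cw-G_Cx_0=O(\tau),$$

$$Dx_0-\bar UDy_0=e+\bar U\bar VDx_0-\bar UDy_0=O(\tau).\qquad\square$$

**Remark 4.2.** *Let $C$ be bounded, $T=S=I$, and $\beta_n=1-\alpha_n$, with $\alpha_n$ and $\eta$ as in [23]. Then $G$ is a nonexpansive self-mapping of $C$, and (1.2) converges to a fixed point by [22]. A pair of residual $\delta$ has $x^*$ within $2\delta$ of $C$, so the limit has residual $O(\sqrt{\delta\operatorname{diam}C}+\delta)$. By Theorem 3.1 with $\ell=1$, no method with a dimension-independent number of evaluations can improve this order as $\delta/\operatorname{diam}C\to0$.*

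### 4.2. Split variational inequality and feasibility problems

For the SVIP, use the residual $\rho(x)^2=\|x-Ux\|^2+\|Dx-\bar UDx\|^2$, and define $(\delta,R)$-solvability with a single point.

**Theorem 4.3.** *Theorem 3.1, apart from property (ii), Theorem 3.2, and Corollary 3.3 hold for the SVIP.*

*Proof.* For the lower bound, discard $B$ and $\bar B$. Steps 2 and 4 of its proof give $\rho(x^*)\le\delta$ and $\rho(x)\ge\varepsilon$ for blind $x$.

For the upper bounds, replace $H^2,E^2$ by $H,E$, and take $K=C\times Q$, $\mathcal A=\lambda A\times\alpha\bar A$, and $\Pi=0$. The proofs of Lemma 2.5, Theorem 3.2, and Corollary 3.3 are unchanged. □

**Remark 4.4.** *For the SFP, $\rho(x)^2=\operatorname{dist}(x,C)^2+\operatorname{dist}(Dx,Q)^2$ is convex with Lipschitz gradient, so gradient descent reaches every level above $\delta$. Constant operators already create the barrier. Indeed, the construction of Theorem 3.1 also works with $s=0$ and $\kappa=1$, and then $\bar A,\bar B$ are constants independent of $z$. In particular, the leading term in Theorem 3.2(iii) is sharp.*

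### 4.3. Affine operators and polyhedral sets

The barrier persists when nothing is hidden from the method. Call a problem *explicit* if the spaces are Euclidean, the operators are affine, $C$ and $Q$ are given by linear inequalities, and all data, including $\delta$ and $R$, are rational.

**Theorem 4.5.** (i) *For an explicit $(\delta,R)$-solvable problem with $0<\delta\le R$, a pair with $\rho\le\sqrt{\delta R}+4\delta$ can be computed in time polynomial in the input size and $R/\delta$.*

(ii) *For every $t\in(0,1)$, it is NP-hard to distinguish explicit $(\delta,R)$-solvable problems from explicit problems with $\inf\rho>t\sqrt{\delta R}$. This holds with $\delta/R$ equal to a constant, which can be taken arbitrarily small. It holds even when all four operators are constant, $C,Q$ are polytopes, $u=G_Cu$, and $Du=G_QDu$.*

*Proof.* For (i), use Theorem 3.2(iii). Projections onto rational polyhedra are computable in polynomial time [12], and $P$ and $M$ are rational matrices. Round each iterate to a fixed rational grid in $E^2$, with error at most $\omega\delta/2$. By the contraction property, the accumulated error is at most $\delta/2$. The bit lengths therefore stay polynomial, and the residual increases by at most $\delta$.

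We prove (ii) in three steps.

**Step 1.** Construct the problem.

Fix $\vartheta\in(0,1)$ and a rational $b\in(0,1)$ with $(1-\vartheta)/(1+b^2)>t$. Take a label cover instance from Lemma 2.4. By taking disjoint copies, we may assume that $n=|X|$ is a perfect square.

Let $\Lambda\subset H_1=\mathbb R^{X\times\{1,\dots,k\}}$ be the polytope defined by $\xi\ge0$, $\sum_j\xi_{vj}\le1$ for $v\in X$, and

$$\sum_{j:\,\pi_e(j)=i}\xi_{vj}=\sum_{j:\,\pi_{e'}(j)=i}\xi_{v'j}\tag{4.1}$$

for all labels $i$ and all edges $e=(v,w)$, $e'=(v',w)$ with a common endpoint $w\in Y$. Put $H_2=H_1\times\mathbb R^X$, $Dx=(x/b,0)$, $u=0$, and $A=B=0$. Let $C$ be the cube with all coordinates in $[0,2]$, and set

$$Q=\{(\xi,\zeta):\xi\in\Lambda,\ |\zeta_v|\le b(1-\xi_{vj})\text{ for all }v,j\},$$

$$\alpha\bar A\equiv(0,-b\mathbf 1),\qquad \gamma\bar B\equiv(0,b\mathbf 1),\qquad \delta=b^2\sqrt n,\qquad R=(1+b^2)^2\sqrt n .$$

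This construction takes polynomial time. The ratio $\delta/R$ depends only on $b$ and tends to zero with it. Since $(0,0)$ and $(0,-b\mathbf 1)$ belong to $Q$, we have $G_Q0=0$. Clearly $G_C0=0$.

**Step 2.** Treat instances of value $1$.

Let $\xi^0\in\Lambda$ be the zero-one vector of a labeling that satisfies every edge. Then $\|\xi^0\|=\sqrt n$. At $(\xi^0,0)\in Q$, the constraints $b\xi_{vj_v}\pm\zeta_v\le b$ are active. Summing their normals over $v$ shows that $(b\xi^0,\pm\mathbf 1)$ are outer normals there. Hence

$$P_Q\big((1+b^2)\xi^0,\pm b\mathbf 1\big)=(\xi^0,0).$$

The point $x^*=b(1+b^2)\xi^0\in C$ therefore satisfies $\rho(x^*,x^*)=b^2\sqrt n=\delta$. Also $\|x^*\|_D=(1+b^2)^{3/2}\sqrt n\le R$.

**Step 3.** Treat instances of value at most $\vartheta$.

Let $\xi\in\Lambda$, and denote the common value in (4.1) by $m_{wi}$. Then $\sum_im_{wi}\le1$. Give each $v$ a label maximizing $\xi_{vj}$, and give each nonisolated $w$ a random label that equals $i$ with probability at least $m_{wi}$. An edge $(v,w)$ is satisfied with probability at least $\max_j\xi_{vj}$. Since all vertices of $X$ have the same degree,

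$$\sum_{v\in X}\max_j\xi_{vj}\le\vartheta n.\tag{4.2}$$

Now take any $y\in H_1$ and write $(\xi,\zeta)=\bar UDy=P_Q(y/b,b\mathbf 1)$. For this $\xi$, each $\zeta_v$ must be the admissible value nearest to $b$, namely $b(1-\max_j\xi_{vj})$. By (4.2) and the Cauchy–Schwarz inequality, $\|\zeta\|\ge b(1-\vartheta)\sqrt n$. The same bound holds for the last component of $\bar VDx$. Thus, for all $x,y$,

$$\rho(x,y)\ge b(1-\vartheta)\sqrt n=\frac{1-\vartheta}{1+b^2}\sqrt{\delta R}>t\sqrt{\delta R}.$$

Lemma 2.4 completes the proof. □

Since $\rho^2$ can be evaluated in polynomial time, finding a pair with $\rho\le t\sqrt{\delta R}$ in an explicit $(\delta,R)$-solvable problem is NP-hard as well.

## 5. A Numerical Example

Let $H_1=\mathbb R$, $H_2=\mathbb R^2$, $Dx=(x,0)$, $C=[-2,2]$, and $A=B=0$. For $0<b\le1$, define

$$Q=\{(\xi,\zeta):0\le\xi\le1,\ |\zeta|\le b(1-\xi)\},\qquad \alpha\bar A\equiv(0,-b),\qquad \gamma\bar B\equiv(0,b).$$

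Take $T=S=I$ and $u=x_1=0$. Then $G0=0$, so the fixed point hypothesis of [23, Theorem 3.1] holds, and (1.2) gives $x_n=0$ for every choice of the control sequences.

However, $\bar U(0,0)=(0,b)$ and $\bar V(0,0)=(0,-b)$, so $\rho(0,0)=b$. The limit does not solve the SGSV, and by Theorem 4.1 with $\delta=0$ no solution exists. On the other hand, $P_Q(1+b^2,\pm b)=(1,0)$, so $x^*=1+b^2$ satisfies $\rho(x^*,x^*)=b^2$. For $b=10^{-3}$, the limit has residual $10^{-3}$, although a pair of residual $10^{-6}$ exists.

In one dimension, the better pair is easy to find. In dimension $1000$, Theorem 3.1 with $t=0.9$ shows that going ten percent below the level $\sqrt{\delta(R_0-\delta)/\kappa}$, with probability $\frac12$, requires more than $10^{45}$ evaluations in the worst case.

## 6. Conclusion

Exact solvability of the SGSV can be relaxed only at the price of a square root. Over all $(\delta,R)$-solvable problems, and as $\delta/R\to0$, the best residual guaranteed by a dimension-independent number of evaluations is asymptotic to $2\sqrt{\delta R/(4-s)}$. In the same limit, we determined the base of the exponential cost of going below it. For explicit affine and polyhedral data, the corresponding polynomial-time threshold is $\sqrt{\delta R}$, unless P = NP. The exact constant for a prescribed value of $\|D\|$ remains open.
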